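# The Exact Disparity between Mean and Sampled Representations at Vanishing Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder has a mean representation $\mu$ and a sampled representation $z$. Cheng et al. (2020) penalize the posterior variance to make their total correlations agree. We determine exactly what such a penalty can guarantee in the limit. Fix a law of $\mu$ on $\mathbb R^D$, $D\ge2$, with a density, finite variance and finite entropy. As the expected variance of a diagonal Gaussian encoder tends to zero, the possible limits of $\mathrm{TC}(z)-\mathrm{TC}(\mu)$ are precisely the numbers in $[0,\kappa_D]$, where

$$\kappa_D=D\Big(1+\frac12+\dots+\frac1D-\gamma\Big)-\log D!$$

and $\gamma$ is Euler's constant. For large $D$ this is almost one nat per dimension. The upper end can be approached while the disparity of every $D-1$ coordinates vanishes. For isotropic encoders the constant is $1-\gamma$, whatever $D$ is, and for full covariances there is no finite bound. If the standard deviations lie in $[c/R,c]$ and $c\to0$, the worst case has order $D\min\{1,\log^2R\}$. These are worst-case results about rapidly oscillating variances, and make no prediction about training.

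---

A common route to disentanglement is to penalize the total correlation (TC) of the sampled latent vector of a VAE (Kim and Mnih, 2018; Chen et al., 2018). Downstream tasks, however, use the mean vector. Locatello et al. (2019) found that the two total correlations can behave very differently.

Cheng et al. (2020) study this disparity for Gaussian means and input-dependent standard deviations in $[c_1,c_2]$. With the scale of the mean normalized as in their proof, their Theorem 1 bounds $\mathrm{TC}(z)$ by a quantity that grows like $c_1^{-(D+2)}$ as $c_1\to0$. Their remedy, RTC-VAE, penalizes the expected posterior variance. The reasoning is that if $z$ is close to $\mu$, their total correlations should be close too.

The penalty thus drives the model into the regime where their bound diverges. Does the disparity disappear there? If not, how large can it remain? We answer both questions. Our contributions are the following.

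- For every fixed law of the mean with a density, finite variance and finite entropy, we find all limits of the disparity at vanishing variance (Theorem 1). The answer depends only on how many separate variances the encoder outputs. (Section 2)
- We find the order of the worst limiting disparity in terms of $c_2/c_1$, and give a scale-free penalty that controls it (Theorem 2). (Section 3)
- We show that full covariance matrices allow unbounded disparity at arbitrarily small variance (Theorem 3). (Section 4)
- We explain why Gaussian fits and pairwise mutual information miss the effect. (Section 5)

## 1. Related Works

Cheng et al. (2020) explain how $\mathrm{TC}(z)$ can be small while $\mathrm{TC}(\mu)$ is large. The closest later work is Bonheme and Grzes (2023). They attribute the observed disparity to passive or mixed coordinates, and argue that active coordinates, which have small variance, do not contribute. All coordinates in our examples are active. So this principle needs a further hypothesis when it is applied to exact TC, although our examples do not contradict their experiments. To our knowledge, the worst-case disparity at vanishing variance had not been determined, even in order of magnitude.

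Our upper bound uses classical tools. The heat maximal function is dominated by a martingale maximum (Rota, 1962; Stein, 1970), which obeys a rearrangement bound (Blackwell and Dubins, 1963). We apply this one group of coordinates at a time, as Jessen, Marcinkiewicz and Zygmund (1935) do for rectangles.

Our construction imitates independent variables by widely separated frequencies, a device used for example by Bourgain (1983). Madrid (2026) realizes on the line a martingale that grows until a first failure, in order to study the norm of the centered maximal operator. Ciccone et al. (2026) study exact $L^p$ norms of semigroup maximal operators. The runs of digits used below are close to Madrid's process. Our target is different: we must lower a joint entropy by the largest possible amount without lowering any marginal entropy. For the latter we use a one-time pad (Shannon, 1949) split into additive shares. Theorem 3 applies the sets of Nikodym (1927).

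## 2. The Disparity at Vanishing Variance

Logarithms are natural, $h$ is differential entropy, and $|B|$ is the Lebesgue measure of a set $B$.

**Definition 1.** The total correlation of $x=(x_1,\dots,x_D)$ is $\mathrm{TC}(x)=\mathrm{KL}(P_x\,\|\,\prod_jP_{x_j})$. The *disparity* of an encoder is $\Delta=\mathrm{TC}(z)-\mathrm{TC}(\mu)$.

We call $\mu$ *regular* if it has a density, $\mathbb E\|\mu\|^2<\infty$ and $h(\mu)>-\infty$. Every nondegenerate Gaussian is regular. A *diagonal encoder* is

$$z_j=\mu_j+\sigma_j\varepsilon_j,\qquad \varepsilon\sim\mathcal N(0,I_D)\text{ independent of }(\mu,\sigma),$$

where $\sigma\ge0$ may have any joint law with $\mu$. Its *noise power* $v=\sum_j\mathbb E\sigma_j^2$, assumed finite, is the quantity penalized by RTC-VAE.

Fix a partition of the coordinates into nonempty groups $G_1,\dots,G_k$. The encoder is *$k$-tied* if all coordinates in a group share one standard deviation. Thus $k=D$ is the usual VAE and $k=1$ is the isotropic one. Set

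$$\kappa_k=k\Big(\sum_{i=1}^k\frac1i-\gamma\Big)-\log k!=k-\frac12\log\frac{2\pi k}{e}+O(1/k).$$

**Theorem 1.** *Let $D\ge2$, and fix a regular law of $\mu$ and a partition into $k$ groups.*

*(i) Along every sequence of $k$-tied encoders with $v\to0$,*
$$0\le\liminf\Delta\le\limsup\Delta\le\kappa_k.$$

*(ii) For every $g\in[0,\kappa_k)$ and $c_2>0$ there are $c_1>0$ and a $k$-tied encoder with $\Delta=g$, whose standard deviations are smooth functions of $\mu$ with values in $[c_1,c_2]$.*

*(iii) There is a sequence of such smooth encoders with $c_2\to0$ and $\Delta\to\kappa_k$, along which $\mathrm{TC}(z_A)\to\mathrm{TC}(\mu_A)$ for every proper subset $A$ of the coordinates.*

The proof is in Appendices A and B. The idea of the construction is to read $\mu_j$ as a string of digits at widely separated scales. Noise whose size falls between two scales keeps the coarser digits and redraws the finer ones. Since $\sigma$ sees the digits, it can keep a run of nonzero digits and redraw everything from the next zero onward. The run can then only get longer.

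Doing this in $k$ groups turns a suitable exponential statistic into a sum of $k+1$ independent exponentials. If $\Gamma_n$ has the Gamma law with shape $n$ and scale 1, then

$$\mathrm{KL}(\Gamma_{k+1}\,\|\,\Gamma_1)=\mathbb E\log\frac{\Gamma_{k+1}^k}{k!}=\kappa_k.\tag{1}$$

A shared key hides the change from every proper subset of coordinates, so all of it counts as total correlation.

For example, take $\mu\sim\mathcal N(0,I_{10})$, so that $\mathrm{TC}(\mu)=0$. Ten is the latent dimension used by Cheng et al. However small $c_2$ is, an encoder satisfying their hypotheses can have $\mathrm{TC}(z)=8.4$, since $\kappa_{10}\approx8.413$. Tying all the variances lowers the limiting worst case to $\kappa_1\approx0.423$.

Part (i) also confirms the direction that RTC-VAE needs most: for a fixed law of the mean, vanishing noise cannot hide dependence. What it can do is create dependence.

The same argument gives a bound at every noise level, with no lower bound on $\sigma$.

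**Proposition 1.** *For regular $\mu$, every $k$-tied encoder satisfies $h(z)\ge h(\mu)-k$. If $\mu\sim\mathcal N(0,\Sigma)$ with $\Sigma$ nonsingular, then*

$$\mathrm{TC}(z)\le\mathrm{TC}(\mu)+k+\frac12\sum_j\log\Big(1+\frac{\mathbb E\sigma_j^2}{\Sigma_{jj}}\Big).$$

Unlike the bound of Cheng et al., this one involves $\mathrm{TC}(\mu)$, but it stays finite as $c_1\to0$. By Theorem 1, the term $k$ cannot be replaced by anything below $\kappa_k$.

## 3. A Scale-Free Regularizer

The extremal encoders use a very large ratio $c_2/c_1$. A disparity proportional to $D$ already appears at any ratio above one. To measure how much the variances fluctuate, define

$$\Omega=\frac12\sum_j\big(\log\mathbb E\sigma_j^2-\mathbb E\log\sigma_j^2\big).$$

Let $\Delta^*(c,R)$ be the supremum of $\Delta$ over diagonal encoders with $c/R\le\sigma_j\le c$ for all $j$.

**Theorem 2.** *Let $D\ge2$ and fix a regular law of $\mu$. Every diagonal encoder with $\sigma>0$ satisfies $\Delta\le\Omega$. Moreover, for $R\ge1$,*

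$$\Big\lfloor\frac D2\Big\rfloor\frac{(e^{-1/R^2}-e^{-1})^2}{\pi^2}\le\liminf_{c\to0}\Delta^*(c,R)\le\limsup_{c\to0}\Delta^*(c,R)\le\min\Big\{\kappa_D,\frac D4\log^2R\Big\}.$$

*Both ends are within absolute constant factors of $D\min\{1,\log^2R\}$.*

The proof is in Appendix C. The inequality $\Delta\le\Omega$ is an instance of the usual variational bound on TC. The lower bound uses only two values of $\sigma$.

Rescaling $\sigma$ leaves $\Omega$ unchanged, so a small $v$ says nothing about $\Omega$. Controlling both is enough: by Theorems 1 and 2, $v\to0$ and $\Omega\to0$ imply $\Delta\to0$ for a fixed regular law.

## 4. Beyond Diagonal Covariance

The finiteness of $\kappa_k$ depends on the noise having fixed axes.

**Theorem 3.** *Let $D\ge2$ and let $\mu$ be regular. For all $\delta,M>0$ there is a smooth positive definite matrix function $\Sigma'\preceq\delta^2I$ such that $z\mid\mu\sim\mathcal N(\mu,\Sigma'(\mu))$ has $\Delta>M$.*

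The proof is in Appendix D. An encoder that can choose the direction of its noise can steer samples into a set of arbitrarily small volume.

## 5. Detecting the Disparity

Locatello et al. (2019) and Cheng et al. (2020) evaluate both total correlations by fitting Gaussians. For a diagonal encoder,

$$\mathrm{Cov}(z)=\mathrm{Cov}(\mu)+\mathrm{diag}(\mathbb E\sigma_j^2).$$

For regular $\mu$ the matrix $\mathrm{Cov}(\mu)$ is nonsingular, so the fitted disparity tends to zero whenever $v\to0$. This holds even when the true disparity tends to $\kappa_D$. Agreement of the fitted values at small variance therefore does not certify agreement of the true ones.

Pairwise mutual information can fail too. For $D\ge3$, along the sequence in Theorem 1(iii), $I(z_i;z_j)\to I(\mu_i;\mu_j)$ for every pair $i\ne j$.

## 6. Conclusion

For a fixed regular law of the mean, a variance penalty guarantees a limiting disparity of at most $\kappa_k$, and no smaller constant is valid. Tying the variances makes this constant independent of dimension, and also driving $\Omega$ to zero removes the disparity. Our results do not cover means without a density, and we do not know whether training produces oscillating variances of this kind. The exact constant at a fixed ratio $R$ remains open.

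# Appendix

We write $\Rightarrow$ for convergence in law and use two standard facts.

**(F1)** On a Polish space, KL divergence is jointly lower semicontinuous under weak convergence (Posner, 1975). Hence so are mutual information and TC. Also, TC is additive over independent vectors and does not increase when each coordinate is processed separately.

**(F2)** If $X_n\Rightarrow X$ in $\mathbb R^d$ and $\mathbb E\|X_n\|^2\to\mathbb E\|X\|^2<\infty$, then $\limsup h(X_n)\le h(X)$. This is (F1) applied to the divergence from $\mathcal N(0,I)$.

For regular $\mu$, every subvector $\mu_A$ has finite entropy, by the variance bound and subadditivity.

## A. Proof of Theorem 1(i) and Proposition 1

Write $X\prec V$ if $V$ has a nonincreasing density on $(0,\infty)$ and

$$\mathbb P(X\in B)\le\mathbb P(V\le|B|)\quad\text{for every Borel set }B\subset\mathbb R^D.$$

Below, $U,U_0,U_1,\dots$ are uniform on $(0,1)$ and independent of everything else.

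**Lemma 1.** *Let $\varepsilon_G$ be a standard Gaussian vector in the coordinates of a group $G$, independent of $(X,s)$, where $s\ge0$. If $X\prec V$, then $X+s\varepsilon_G\prec VU$.*

*Proof.* The laws with nonincreasing density are the mixtures of uniform laws on intervals $(0,a)$, so $VU$ has such a density. It suffices to treat $0<|B|<\infty$, since null sets follow by monotonicity.

Let $W$ be Brownian motion in the coordinates of $G$. Put $u_t(x)=\mathbb P(x+W_t\in B)$ and $f=\sup_tu_t$. The supremum may be taken over rational $t\ge0$, because $u_t(x)$ is continuous in $t>0$. Conditioning on $(X,s)$ gives

$$\mathbb P(X+s\varepsilon_G\in B)\le\mathbb Ef(X).$$

Let $M(x)=\sup_tu_t(x+W_t)\le1$, again over rational $t$. Since $u_{2t}(x)=\mathbb Eu_t(x+W_t)$, we have $f(x)\le\mathbb EM(x)$.

Take finitely many times $t\in[0,T]$. Substitute $y=x+W_T$ and let $\tilde W_r=W_{T-r}-W_T$, which is a Brownian motion. By Fubini's theorem,

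$$\int\mathbb P\big(\max_tu_t(x+W_t)>\lambda\big)dx=\int\mathbb P\big(\max_tu_t(y+\tilde W_{T-t})>\lambda\big)dy.$$

The process $r\mapsto u_{T-r}(y+\tilde W_r)$ is a nonnegative martingale with mean $u_T(y)$. By Doob's inequality, the right side is at most $\int u_T/\lambda=|B|/\lambda$. Monotone convergence gives $\int\mathbb P(M(x)>\lambda)\,dx\le|B|/\lambda$. Thus, for any set $E$ of measure $a$,

$$\int_Ef\le\int_0^1\min\{a,|B|/\lambda\}\,d\lambda=\int_0^a\min\{1,|B|/t\}\,dt.$$

The supremum of the left side over $E$ is $\int_0^af^*$, where $f^*$ is the decreasing rearrangement. Since $V$ is a mixture of uniform laws on intervals $(0,a)$, we get $\mathbb Ef^*(V)\le\mathbb E\min\{1,|B|/V\}=\mathbb P(VU\le|B|)$. Finally, $X\prec V$ gives

$$\mathbb Ef(X)\le\int_0^1\mathbb P\big(V\le|\{f>\lambda\}|\big)\,d\lambda=\mathbb Ef^*(V).\qquad\square$$

**Lemma 2.** *If $X\prec V$ and $\mathbb E\|X\|^2<\infty$, then $X$ has a density and $h(X)\ge h(V)$.*

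*Proof.* Null sets have probability zero, so $X$ has a density $q$. Let $w$ be the density of $V$. Taking $B=\{q>\lambda\}$ gives

$$\int(q-\lambda)_+\le\int_0^{|B|}(w-\lambda)\le\int(w-\lambda)_+.$$

Equivalently, $\int\min\{q,\lambda\}\ge\int\min\{w,\lambda\}$. Now integrate the identity

$$x\log x-x=\int_1^\infty(x-\lambda)_+\frac{d\lambda}\lambda-\int_0^1\min\{x,\lambda\}\frac{d\lambda}\lambda$$

at $x=q$ and at $x=w$. The last term has finite integral for $q$ because $X$ has finite variance, and therefore also for $w$. Hence $\int q\log q\le\int w\log w$. $\square$

Add the noise one group at a time. The two lemmas show that every $k$-tied encoder satisfies

$$\mu\prec V\quad\Longrightarrow\quad h(z)\ge h(VU_1\cdots U_k).\tag{2}$$

**Proof of Proposition 1.** Let $p$ be the density of $\mu$, and let $V$ have density $p^*$. Then $\mu\prec V$ and $h(V)=h(\mu)$. Conditioning on $U_1,\dots,U_k$ gives

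$$h(VU_1\cdots U_k)\ge h(V)+k\,\mathbb E\log U=h(\mu)-k.$$

In the Gaussian case, combine this with $h(z_j)\le\frac12\log\big(2\pi e(\Sigma_{jj}+\mathbb E\sigma_j^2)\big)$. $\square$

**Proof of Theorem 1(i).** Since $\mathbb E\|z-\mu\|^2=v\to0$, (F1) gives $\liminf\Delta\ge0$.

For the upper bound, suppose first that $p\le L$. Then $\mu\prec U_0/L$. The product $U_0\cdots U_k$ has the law of $e^{-\Gamma_{k+1}}$, with density $\log^k(1/x)/k!$ on $(0,1)$. By (1), its entropy is $-\kappa_k$. So (2) gives

$$h(z)\ge-\log L-\kappa_k.\tag{3}$$

For general $p$, we apply (3) on sets where $p$ is nearly constant. Fix $a>0$ and let $J=\lfloor a^{-1}\log p(\mu)\rfloor$. Regularity gives $\mathbb E|J|<\infty$, so the Shannon entropy $H(J)$ is finite. Given $J=l$, the density of $\mu$ is at most $e^{(l+1)a}/\mathbb P(J=l)$, and $\varepsilon$ is still independent of $(\mu,\sigma)$. Averaging (3) over $l$ yields

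$$h(z\mid J)\ge h(\mu)-a-H(J)-\kappa_k.$$

Now $h(z)=h(z\mid J)+I(J;z)$, and (F1) gives $\liminf I(J;z)\ge I(J;\mu)=H(J)$. Letting $a\to0$ afterwards, we obtain

$$\liminf h(z)\ge h(\mu)-\kappa_k.\tag{4}$$

By (F2), $\limsup h(z_j)\le h(\mu_j)$ for each $j$. Therefore $\limsup\Delta\le\kappa_k$. $\square$

## B. Proof of Theorem 1(ii) and (iii)

For a partition $\mathcal P$ of the coordinates into at least two parts, let $\mathrm{TC}_{\mathcal P}$ be the total correlation between the parts.

**Lemma 3.** *For every $g<\kappa_k$ and $c_2>0$ there are $c_1>0$ and a smooth $k$-tied $\sigma:\mathbb R^D\to[c_1,c_2]^D$ such that $\mathrm{TC}_{\mathcal P}(z)>\mathrm{TC}_{\mathcal P}(\mu)+g$ for every such $\mathcal P$.*

*Proof.* **Step 1: a resampling rule.** Fix integers $m\ge2$ and $\theta\ge0$. A *word* is an infinite sequence in $\mathbb Z/m\mathbb Z$, indexed from 1. Words are added letter by letter.

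Let $\phi=(\phi_{j,i})_{1\le j\le D,\,i\ge0}$ be an array of independent uniform points of $\mathbb R/\mathbb Z\cong[0,1)$. From row $l$ we read two things:

- the key words $K_l=(K_l^1,\dots,K_l^D)$, obtained by dealing out the base-$m$ digits of $\phi_{l,0}$ cyclically;
- the word $C_l=(\lfloor m\phi_{l,i}\rfloor)_{i\ge1}$.

Define $X_j=C_j-\sum_{l=1}^DK_l^j$. All letters of $(K,X)$ are independent and uniform.

Choose one coordinate $j(b)$ in each group $G_b$. Let $S_b^r$ be the number of nonzero letters of $X_{j(b)}$ between its $(r-1)$-th and $r$-th zeros, where for $r=1$ we count from the start. These run lengths are independent and geometric, with $\mathbb P(S\ge s)=(1-1/m)^s$. Define

$$r_*=\min\Big\{r:\sum_bS_b^r\ge\theta\Big\},\qquad O=\sum_bS_b^{r_*}-\theta.$$

Let $\tau_b\ge0$ be the position just before the $r_*$-th zero of $X_{j(b)}$. These quantities exist almost surely, and we set them to zero otherwise.

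Let $\eta$ be an independent copy of $\phi$. Define $\phi'=\Psi(\phi,\eta)$ by setting, for $j\in G_b$,

$$\phi'_{j,i}=\begin{cases}\phi_{j,i},&i\le\tau_b,\\ \phi_{j,i}+\eta_{j,\,i-\tau_b-1},&i>\tau_b.\end{cases}$$

Primes denote quantities computed from $\phi'$. The keys are unchanged. Given $\phi$, each word $X'_j$ agrees with $X_j$ up to position $\tau_b$ and continues with fresh independent uniform letters. Since $\tau$ is a function of $X$, it follows that $X'$ is independent of $K$.

In each word $X_{j(b)}$, the runs before the $r_*$-th are unchanged, and the $r_*$-th is lengthened by a fresh geometric variable $\tilde S_b$. Therefore $r_*'=r_*$ and

$$O'=O+\tilde S_1+\dots+\tilde S_k,\tag{5}$$

with independent summands.

**Step 2: the dependence created.** Let $A$ be a proper subset of the coordinates and pick $l\notin A$. For each $j$,

$$C'_j=X'_j+\sum_{l'\ne l}K_{l'}^j+K_l^j.$$

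The words $K_l^1,\dots,K_l^D$ are jointly uniform and independent of $(X',(K_{l'})_{l'\ne l})$. Hence $(K_j,C'_j)_{j\in A}$ is uniform.

So, for every $\mathcal P$, the product of the marginals of $(K_j,C'_j)_j$ over the parts is the law of $(K,C)$. The pair $(K_j,C_j')$ is a function of row $j$ of $\phi'$, and $O$ is a function of $(K,C)$. Data processing gives

$$\mathrm{TC}_{\mathcal P}(\phi')\ge\mathrm{KL}\big((K,C')\,\|\,(K,C)\big)\ge\mathrm{KL}(O'\,\|\,O).\tag{6}$$

The variable $O+\theta$ is distributed as a sum of $k$ independent geometric variables conditioned to be at least $\theta$. Thus

$$\mathbb P(O=n)\propto(1-1/m)^n\prod_{i=1}^{k-1}\frac{\theta+n+i}{\theta+i},\qquad n\ge0.$$

The product is at most $(1+n)^{k-1}$ and tends to 1 as $\theta\to\infty$. By dominated convergence, $O$ converges in law to the same geometric law as the runs. That law, rescaled by $1/m$, converges to the law of $\Gamma_1$ as $m\to\infty$. By (5), (F1) and (1),

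$$\liminf_{m\to\infty}\,\liminf_{\theta\to\infty}\mathrm{KL}(O'\,\|\,O)\ge\kappa_k.$$

Fix $m$ and $\theta$ with $\mathrm{KL}(O'\,\|\,O)>g$.

**Step 3: realizing the rule by Gaussian noise.** For $x\in\mathbb R^D$ and an integer $N\ge2$, let $\Phi_N(x)$ be the array with entries $N^{2i+1}x_j\bmod1$. As $N\to\infty$,

$$(\mu,\Phi_N(\mu),\Phi_N(\varepsilon))\Rightarrow(\mu,\phi,\eta),\tag{7}$$

with the three limits independent. To see this, multiply a character of $\mu$ by a nontrivial character of the two arrays. The expectation is the characteristic function of $(\mu,\varepsilon)$ at a frequency with at least one entry that is a nonconstant polynomial in $N$. Since $(\mu,\varepsilon)$ has a density, it tends to zero by the Riemann–Lebesgue lemma.

Define the $k$-tied encoder

$$\sigma_j(\mu)=N^{-2\tau_b(\Phi_N(\mu))-2},\qquad j\in G_b.$$

Then $\|z-\mu\|\le N^{-2}\|\varepsilon\|$, and

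$$N^{2i+1}z_j=N^{2i+1}\mu_j+N^{2(i-\tau_b-1)+1}\varepsilon_j.$$

If $i\le\tau_b$, the last term is at most $|\varepsilon_j|/N$ in absolute value. If $i>\tau_b$, it equals entry $(j,i-\tau_b-1)$ of $\Phi_N(\varepsilon)$ modulo 1. So $\Phi_N(z)$ is entrywise within $\|\varepsilon\|/N$ of $\Psi(\Phi_N(\mu),\Phi_N(\varepsilon))$.

For almost every $\phi$, no entry is an $m$-adic rational and $\tau$ is determined by finitely many digits. At such a point $\tau$ is locally constant in the product topology, so $\Psi$ is continuous. By (7) and the continuous mapping theorem,

$$(z,\Phi_N(z))\Rightarrow(\mu,\phi'),\qquad\mu\text{ independent of }\phi'.$$

Row $j$ of $\Phi_N(z)$ is a function of $z_j$. Therefore (F1) and (6) give

$$\liminf_N\mathrm{TC}_{\mathcal P}(z)\ge\mathrm{TC}_{\mathcal P}(\mu)+\mathrm{TC}_{\mathcal P}(\phi')>\mathrm{TC}_{\mathcal P}(\mu)+g.$$

There are finitely many partitions. Fix $N$ so large that $N^{-2}\le c_2$ and the strict inequality holds for all of them.

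**Step 4: smoothing.** Convolve $\max\{\sigma_j,c_2/n\}$ with a standard mollifier of width $1/n$. The resulting encoder is smooth and $k$-tied, with values in $[c_2/n,c_2]$. It converges to $\sigma$ almost everywhere as $n\to\infty$. Since $\mu$ has a density, the sampled representations converge almost surely. By (F1), the strict inequalities persist for large $n$. $\square$

**Proof of Theorem 1(ii).** Take $\sigma$ from Lemma 3 and let $\sigma^t_j=(1-t)\sigma_j+tc_2$ for $t\in[0,1]$. For any set $A$ of coordinates,

$$h(z^t_A)=I(\mu;z^t_A)+\sum_{j\in A}\mathbb E\log\big(\sqrt{2\pi e}\,\sigma^t_j\big).$$

This finite quantity is lower semicontinuous in $t$ by (F1) and upper semicontinuous by (F2). Hence $\Delta$ is continuous in $t$. At $t=0$ it exceeds $g$. At $t=1$ the coordinates receive independent noise, so $\Delta\le0\le g$. Some $t$ therefore gives $\Delta=g$. $\square$

**Proof of Theorem 1(iii).** Apply Lemma 3 with $g\uparrow\kappa_k$ and $c_2\to0$. By part (i), $\Delta\to\kappa_k$. For a nonempty proper subset $A$, the partition $\{A,A^c\}$ gives

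$$[h(z_A)-h(\mu_A)]+[h(z_{A^c})-h(\mu_{A^c})]>g+h(z)-h(\mu).$$

By (4), the right side has nonnegative lower limit. By (F2), each bracket has nonpositive upper limit. Thus $h(z_A)\to h(\mu_A)$. This includes the singletons, so $\mathrm{TC}(z_A)\to\mathrm{TC}(\mu_A)$. $\square$

## C. Proof of Theorem 2

**Upper bound.** Let $Q$ be the law under which the pairs $(\mu_j,z_j)$ are independent, $\mu_j$ has its true marginal, and $z_j\mid\mu_j\sim\mathcal N(\mu_j,\mathbb E\sigma_j^2)$. Its marginal $Q_z$ is a product law. Data processing, the chain rule and convexity give

$$\mathrm{TC}(z)\le\mathrm{KL}(P_z\,\|\,Q_z)\le\mathrm{KL}(P_{\mu,z}\,\|\,Q)\le\mathrm{TC}(\mu)+\sum_j\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\sigma_j^2)\,\|\,\mathcal N(0,\mathbb E\sigma_j^2)\big).$$

The last sum equals $\Omega$. If $c/R\le\sigma_j\le c$, then $\log\sigma_j^2$ lies in an interval of length $2\log R$. Hoeffding's lemma gives $\log\mathbb E\sigma_j^2-\mathbb E\log\sigma_j^2\le\frac12\log^2R$, so $\Omega\le\frac D4\log^2R$. The bound $\kappa_D$ is Theorem 1(i).

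**Lower bound.** Let $s(u)=1/R$ if $\cos u\ge0$, and $s(u)=1$ otherwise. On the first pair of coordinates, set

$$\sigma_1=\sigma_2=c\,s\big((\mu_1+\mu_2)/c\big).$$

Do the same on each of $\lfloor D/2\rfloor$ disjoint pairs, and give any leftover coordinate $\sigma_j=c$.

As in (7), the Riemann–Lebesgue lemma and the continuous mapping theorem give $(z,\,z/c\bmod2\pi)\Rightarrow(\mu,\psi)$ as $c\to0$. Here $\psi$ is independent of $\mu$. Its pairs are independent copies of

$$(\psi_1,\psi_2)=(u_1,u_2)+s(u_1+u_2)(\varepsilon_1,\varepsilon_2)\bmod2\pi,$$

where $u_1,u_2$ are independent uniform angles. Each $u_j$ is independent of $u_1+u_2\bmod2\pi$, so each $\psi_j$ is uniform. On the other hand,

$$\rho:=\mathbb E\cos(\psi_1+\psi_2)=\frac1{2\pi}\int_0^{2\pi}e^{-s(u)^2}\cos u\,du=\frac{e^{-1/R^2}-e^{-1}}\pi.$$

For a uniform angle $u$, we have $\mathbb Ee^{2\rho\cos u}=\sum_n\rho^{2n}/(n!)^2\le e^{\rho^2}$. The Donsker–Varadhan inequality with test function $2\rho\cos(\psi_1+\psi_2)$ gives $I(\psi_1;\psi_2)\ge2\rho^2-\rho^2=\rho^2$. By (F1), $\liminf\Delta\ge\lfloor D/2\rfloor\rho^2$.

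The statement about orders follows from $\rho\ge(1-R^{-2})/(\pi e)$ and $\kappa_D\le D$. The latter holds because $-\kappa_D=h(U_0\cdots U_D)\ge-D$, as in the proof of Proposition 1. $\square$

## D. Proof of Theorem 3

We use two published results.

1. There is a Borel set $B\subset\mathbb R^2$ of measure zero such that every point of the plane lies on a line whose intersection with $B$ contains a unit segment (Nikodym, 1927; see Chang et al., 2022, Section 1.1, for this form).
2. A Borel subset of $\mathbb R^2\times S^1$ whose sections over $\mathbb R^2$ are all nonempty has a Lebesgue measurable selection. This follows from the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1).

Apply the second result to the Borel set of pairs $(x,w)$ for which $\{t:x+tw\in B\}$ has positive length. We obtain a measurable unit vector field $w(x)$. By Fubini's theorem, for almost every $x$ both axis-parallel lines through $x$ meet $B$ in zero length. So both components of $w(x)$ are nonzero almost everywhere.

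Regard $w$ as a vector in $\mathbb R^D$ by appending zeros, and put

$$z=\mu+\tfrac\delta2\,\varepsilon_1\,w(\mu_1,\mu_2).$$

Then $\mathbb P((z_1,z_2)\in B)>0$. Given $\mu$, each of $z_1$ and $z_2$ is almost surely a nondegenerate Gaussian. Both therefore have densities, and the product of their laws gives $B$ mass zero. Hence $\mathrm{TC}(z)\ge I(z_1;z_2)=\infty$.

Let $w_n$ be mollifications of $w$, so that $\|w_n\|\le1$ and $w_n\to w$ almost everywhere. The matrices

$$\Sigma'_n=\tfrac{\delta^2}4\big(w_nw_n^{\top}+\tfrac1nI\big)$$

are smooth, positive definite and at most $\delta^2I$. The corresponding sampled representations converge in law to $z$. By (F1) their total correlations tend to infinity, while $\mathrm{TC}(\mu)$ is finite. $\square$
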